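# A Universal Conditioning Variable for Monte Carlo Estimation of Quantile Sensitivities

Claude

*Autonomous unpublished manuscript*

Conditional Monte Carlo can estimate quantile sensitivities at rate $n^{-1/2}$, but the conditioning variable has had to be designed model by model. We ask whether one conditioning variable can serve all models, and how many dimensions it must integrate out. We consider losses that are tame (o-minimally definable) functions of a parameter and finitely many normal inputs. This class allows jumps and includes the usual simulation programs of bounded length. Write the input as a uniformly random unit-norm combination of $k+1$ independent copies, and condition on the copies. Outside a model-dependent set of levels and parameters consisting of finitely many points and curves, $k=1$ gives unbiased derivatives of the distribution function. With $k=2$ they also have finite variance, and the quantile sensitivity estimator satisfies a root-$n$ central limit theorem wherever the density is positive. With $k=3$ the conditional distribution function is locally Lipschitz in each argument, with an integrable constant. With at least four inputs, no conditioning that leaves piecewise $C^2$ curves or surfaces can lower these three numbers. The counterexamples are quadratic losses, with a call option added in one case.

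*Key words*: quantiles; value at risk; conditional Monte Carlo; gradient estimation; o-minimal structures

## 1. Introduction

Quantile sensitivities are needed whenever a simulation model is used to hedge value at risk (VaR) or to optimize under a service-level constraint. Hong (2009) and Liu and Hong (2009) estimate them by batching and by kernel smoothing, at rates no better than $n^{-1/3}$ and $n^{-2/5}$. Fu et al. (2009) reach $n^{-1/2}$ by conditional Monte Carlo and allow discontinuous losses. In exchange, the analyst must find conditioning variables that make the conditional distribution function Lipschitz. Their credit risk example uses two different constructions, and they regard such problem dependence as inherent in the method. L'Ecuyer et al. (2022), who develop the method for densities, also expect the choice to remain largely problem dependent.

In this paper we show that the choice can be made before the model is seen. We condition on $k+1$ independent copies of the normal input vector and integrate over a $k$-dimensional sphere of their linear combinations. For every tame model, and outside finitely many points and curves in the plane of levels and parameters, one dimension gives unbiasedness, two give finite variance, and three give the Lipschitz condition. With two dimensions we obtain a root-$n$ central limit theorem at levels of positive density. No monotonicity, convexity, continuity, or nondegeneracy of the loss is assumed. We also prove that the three dimensions are minimal among all piecewise $C^2$ conditionings, when there are at least four inputs. In particular, every rule that leaves a curve to be integrated loses the rate $n^{-1/2}$ on some simple portfolio, for a set of quantile levels of positive measure.

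Earlier methods that reduce problem dependence retain hypotheses on the shape of the loss. The change-of-variables approach of Feng and Liu (2016) needs a mapping adapted to the loss. The radial formulas of van Ackooij and Henrion (2014) assume convexity. Generalized likelihood ratio estimators (Peng et al. 2018, Ren and Fu 2025) need smooth inner functions with invertible Jacobians, together with integrability conditions. Lakshtanov (2026) needs, for each discontinuity surface, a fixed direction transversal to it. Gilbert et al. (2021) show that integrating out a coordinate in which the loss is not monotone creates square-root singularities. Our lower bound shows that no choice of curves avoids them for all losses.

Several tools are borrowed. Studying the law of a functional on slices is the stratification method of Davydov et al. (1998). The Gaussian ellipse appears in Pisier (1986), and our crossing identities are forms of the Rice and Crofton formulas (Azaïs and Wschebor 2009). The lower bound adapts the energy argument for projections of Kaufman (1968); see Mattila (1995). In what follows, §2 introduces the conditioning, §3 gives a computable estimator and its limit law, §4 gives the lower bounds, and §5 treats portfolio credit risk. Proofs are in the appendix.

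## 2. A Conditioning Variable for All Tame Models

Let $X$ be a standard normal vector in $\mathbb R^d$, and let $L(\theta)=\ell(X,\theta)$, $\theta\in\mathbb R$. Any simulation driven by $d$ uniform random numbers has this form, because they can be written as $\Phi(X_i)$, with $\Phi$ the standard normal distribution function. Let $F(t;\theta)=\Pr\{L(\theta)\le t\}$ and $q_\alpha(\theta)=\inf\{t:F(t;\theta)\ge\alpha\}$. Where $F$ is continuously differentiable and $f=\partial_tF>0$,

$$q'_\alpha(\theta)=-\frac{\partial_\theta F(t;\theta)}{\partial_tF(t;\theta)}\bigg|_{t=q_\alpha(\theta)}.\tag{1}$$

An *o-minimal structure* is a collection of subsets of Euclidean spaces, called *definable*. It contains the sets described by polynomial inequalities and is closed under Boolean operations, products, and projections. Its only subsets of the line are finite unions of points and intervals (van den Dries 1998). We call $\ell$ *tame* if its graph is definable in such a structure.

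Every such structure can be enlarged to one that contains the exponential and the antiderivatives of its continuous functions of one variable (Speissegger 1999). Hence $\ell$ is tame if it is computed in a bounded number of steps from arithmetic, $\exp$, $\log$, comparisons, and branching. It may also call the normal, gamma, beta, or $t$ distribution functions and their inverses, with fixed shape parameters. The system time of a given customer in a queue with such inputs is an example.

We call a definable set *thin* if it has Lebesgue measure zero. A thin set in the $(t,\theta)$-plane is a finite union of points and curves. For all but finitely many $\theta$, it contains only finitely many points $(t,\theta)$.

Let $\Xi=(\xi_0,\ldots,\xi_k)$ be a $d\times(k+1)$ matrix of independent standard normal variables. Let $U$ be independent of $\Xi$ and have the uniform distribution $\sigma$ on the unit sphere of $\mathbb R^{k+1}$. Then $X=\Xi U$ is standard normal. Our conditioning variable is $\Xi$, so that

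$$G(t,\theta)=\Pr\{L(\theta)\le t\mid\Xi\}=\sigma\{u:\ell(\Xi u,\theta)\le t\}.\tag{2}$$

Let $Y=\partial_\theta G$ and $Z=\partial_tG$. Throughout, a derivative that does not exist or is infinite is set to zero.

**Theorem 1.** *Let $\ell$ be tame and $k\ge1$. There is a closed thin set $\Sigma\subset\mathbb R^2$ such that $F$ is $C^2$ outside $\Sigma$, and the following hold at every $(t,\theta)\notin\Sigma$.*

*(a) With probability 1 (w.p.1), $G$ is differentiable at $(t,\theta)$. Moreover, $\mathrm E[Y]=\partial_\theta F$ and $\mathrm E[Z]=\partial_tF$.*

*(b) For $1\le p<k+1$, $Y$ and $Z$ have finite $p$th moments and are continuous in $L^p$ as functions of $(t,\theta)$.*

*(c) If $k\ge3$, there are a constant $\delta>0$ and a random variable $K$, with $\mathrm E[K^p]<\infty$ for $1\le p<k-1$, such that w.p.1 $G(\cdot,\theta)$ is $K$-Lipschitz on $[t-\delta,t+\delta]$ and $G(t,\cdot)$ is $K$-Lipschitz on $[\theta-\delta,\theta+\delta]$.*

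**Remark 1.** With $k=3$, part (c) gives conditions (3) and (4) in Theorem 1 of Fu et al. (2009), read as local Lipschitz conditions in one argument with the other fixed. With $k=4$, the Lipschitz constant is also square integrable, as L'Ecuyer et al. (2022) require.

**Remark 2.** An exceptional set is unavoidable, as $L=X_1^2$ at $t=0$ and $L=X_1+|\theta|$ at $\theta=0$ show. The range of $p$ in (b) is sharp. For $L=X_1/X_2$ the conditional law is Cauchy, and $Z(t)$ is distributed as $\chi_k/[\pi(1+t^2)\chi_{k+1}]$, with independent chi variables. Its moment of order $k+1$ is infinite for every $t$.

As an example, take $k=2$ and $L=a^\top X$ with $|a|=1$. Given $\Xi$, the loss is uniform on $[-R,R]$, where $R=|\Xi^\top a|$. Thus $Z(t)=1\{|t|<R\}/(2R)$ and $\mathrm E[Z(t)^2]=\Phi(-|t|)/2$, whatever the direction $a$ and the dimension $d$.

## 3. The Estimator and Its Convergence Rate

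The spherical integral (2) need not be computed. Consider the ellipse $x(s)=\xi_0\cos s+\xi_1\sin s$, $0\le s<2\pi$, and a definable function $b:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. Let $D$ be the open set of points near which $b$ is finite and $C^2$ and at which $\nabla b\ne0$. Let $R_b(r)$ be the set of *crossings* of the level $r$, that is, the values of $s$ with $x(s)\in D$, $b(x(s))=r$, and $\nabla b\cdot\dot x(s)\ne0$. With the gradient evaluated at $x(s)$, put

$$\tau_b(s)=\Big[(\nabla b\cdot\dot x(s))^2+\sum_{i=2}^k(\nabla b\cdot\xi_i)^2\Big]^{1/2},\qquad H_b(r)=c_k\sum_{s\in R_b(r)}\frac1{\tau_b(s)}.\tag{3}$$

Here $c_k=1/(2\pi\beta_k)$, where $\beta_k$ is the mean absolute value of a coordinate of a uniform unit vector in $\mathbb R^k$. In particular, $c_2=1/4$.

For fixed $x$ and $t$, the set $\{\theta:\ell(x,\theta)\le t\}$ has a bounded number of components. List their finite left endpoints in increasing order, with sign $+1$, and their finite right endpoints in increasing order, with sign $-1$. Pad each list to a fixed length with $+\infty$. This gives definable *switching functions* $b_1,\ldots,b_J$, constant signs $\epsilon_j$, and a definable $e\in\{0,1\}$ such that

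$$1\{\ell(x,\theta)\le t\}=e(x,t)+\sum_{j=1}^J\epsilon_j1\{b_j(x,t)\le\theta\}\tag{4}$$

whenever $\theta$ is none of the $b_j(x,t)$. The *crossing estimators* are

$$\tilde Z(t,\theta)=H_{\ell(\cdot,\theta)}(t),\qquad\tilde Y(t,\theta)=\sum_{j=1}^J\epsilon_jH_{b_j(\cdot,t)}(\theta).\tag{5}$$

They require the crossings along one ellipse and $k$ directional derivatives at each crossing.

**Theorem 2.** *Let $\ell$ be tame and $k\ge1$. The set $\Sigma$ in Theorem 1 can be chosen so that, outside $\Sigma$, $\tilde Y$ and $\tilde Z$ are unbiased for $\partial_\theta F$ and $\partial_tF$, satisfy Theorem 1(b), and have variances no smaller than those of $Y$ and $Z$ when $k\ge2$. Suppose also that $k=2$, that $(t,\theta)\notin\Sigma$, and that for all levels near $t$ every ellipse has at most $N$ crossings, at each of which $|\nabla_x\ell|\ge\lambda>0$. Then*

$$\mathrm E[Z^2]\le\mathrm E[\tilde Z^2]\le\frac N4\sqrt{\frac\pi2}\,\frac{f(t;\theta)}{\lambda}.\tag{6}$$

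**Remark 3.** The dimension $d$ does not appear in (6). For a quadratic loss we may take $N=4$. For the linear example of §2 we have $N=2$, and (6) holds with equality at $t=0$.

Now fix $\theta$ and suppress it. Generate independent replications $(\Xi_i,U_i)$, and let $L_i=\ell(\Xi_iU_i,\theta)$. Let $\hat q$ be the $\lceil n\alpha\rceil$th smallest of $L_1,\ldots,L_n$. With bars denoting averages over the same $n$ replications, the estimator of Fu et al. (2009) is

$$\hat q'_\alpha=-\bar Y(\hat q)/\bar Z(\hat q).\tag{7}$$

**Theorem 3.** *Let $\ell$ be tame and $k\ge2$. Suppose that $q=q_\alpha(\theta)$ satisfies $(q,\theta)\notin\Sigma$ and $f(q;\theta)>0$. Then $q'=q'_\alpha(\theta)$ exists, and $\sqrt n(\hat q'_\alpha-q')$ converges in distribution to a centered normal variable with variance*

$$\frac1{f^2}\operatorname{Var}\left[Y+q'Z-\frac{\partial_t\partial_\theta F+q'\partial_t^2F}{f}\,1\{L\le q\}\right],\tag{8}$$

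*where all functions are evaluated at $(q,\theta)$. The same holds with $\tilde Y,\tilde Z$ in place of $Y,Z$.*

*For all but finitely many $\theta$, the two suppositions hold for all but finitely many of the levels $\alpha$ at which $q_\alpha(\theta)$ is not an atom of $L(\theta)$.*

**Remark 4.** The rate theorem of Fu et al. (2009) assumes a square-integrable Lipschitz constant and bounds on the derivatives of ten auxiliary functions. Glynn et al. (2020) give general central limit theorems for estimated functions at estimated points. For $k=2$, the path $Z(\cdot)$ can be unbounded near $q$, as the next section shows. Our proof therefore uses only continuity in $L^2$ and the classical conditional independence of a sample given an order statistic.

## 4. The Dimensions Cannot Be Lowered

We call a random element $\mathcal C$ of a Polish space a *$k$-dimensional conditioning* if $X=\Psi(\mathcal C,U')$, where $\Psi$ is Borel, $U'$ is uniform on $(0,1)^k$ and independent of $\mathcal C$, and w.p.1 $\Psi(\mathcal C,\cdot)$ is a $C^2$ immersion on an open set of full measure. Neither $\mathcal C$ nor $\Psi$ depends on the loss or on $\theta$, and $\Psi$ need not be tame.

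Hiding one input, integrating along a random direction, and radial integration are all one-dimensional conditionings. For $d>k$, the matrix $\Xi$ is a $k$-dimensional conditioning. In this section, $G$, $Y$, and $Z$ are formed from $\mathcal C$.

**Theorem 4.** *Let $\mathcal C$ be a $k$-dimensional conditioning, with $k\in\{1,2\}$ and $d>k$. Put $Q=1$ if $k=1$ and $Q=\operatorname{diag}(1,-1)$ if $k=2$. After the inputs are relabeled, there are $\kappa>0$, $a\in\mathbb R^k$, and a set $S\subset\mathbb R$ of positive Lebesgue measure such that the loss*

$$\ell_0(x)=x_{k+1}+\frac\kappa2(y-a)^\top Q(y-a),\qquad y=(x_1,\ldots,x_k),\tag{9}$$

*has the following properties.*

*(a) For every $t\in S$ and every neighborhood of $t$, with positive probability $G$ is not Lipschitz on that neighborhood.*

*(b) If $k=1$, then $\mathrm E[Z(t)^2]=\infty$ for almost every $t\in S$.*

*(c) If $k=1$, there is a number $x^+$ such that the following holds for $L(\theta)=\ell_0(X)+\theta(X_1-x^+)^+$. For almost every $\theta$, there is a set of $\alpha$ of positive measure on which*

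$$\sqrt n\,|\hat q'_\alpha-q'_\alpha(\theta)|\to\infty\quad\text{in probability}.$$

*Here a zero denominator in (7) counts as an infinite error. The conclusion remains true if $Y$ is formed from any other conditioning variable that does not depend on $\theta$.*

**Remark 5.** The losses in Theorem 4 have smooth positive densities and no critical points. For the loss in (c), the bound (6) applies with $N=8$, $\lambda=1$, and $f\le(2\pi)^{-1/2}$. The spherical conditioning with $k=2$ therefore has $\mathrm E[Z^2]\le1$ outside $\Sigma$. The crossing estimators do not contradict Theorem 4, because for $k\ge2$ their weights use derivatives in directions off the ellipse.

If nothing is integrated out, then $Z=0$, which is biased. Theorems 1, 3, and 4 thus give Table 1.

**Table 1.** Least dimension of a conditioning that has the property for every tame loss, outside a thin set ($d\ge4$)

| Property | Dimension |
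|---|---|
| Unbiased derivatives of $F$ | 1 |
| Unbiased derivatives of $F$ with finite variance | 2 |
| Rate $n^{-1/2}$ for (7) where the density is positive | 2 |
| Local Lipschitz condition of Theorem 1(c), with $\mathrm E[K]<\infty$ | 3 |

## 5. Sensitivity Analysis for Portfolio Credit Risk

Consider the common-shock model of Bassamboo et al. (2008), with an exponential shock of rate $\theta>0$, as in the numerical example of Fu et al. (2009). For $|\rho|<1$, let $V_i=\rho X_1+\sqrt{1-\rho^2}X_{i+2}$, $i=1,\ldots,m$, and let the shock be $-\log\Phi(X_2)/\theta$. Obligor $i$ defaults when $V_i$ divided by the shock falls below $\gamma_i<0$. Equivalently, it defaults when $\theta>g_i(X)$, where

$$g_i(X)=-\gamma_i\log\Phi(X_2)/V_i\ \text{ if }V_i<0,\qquad g_i(X)=+\infty\ \text{ otherwise}.$$

The loss is $L(\theta)=\sum_il_i(X)1\{\theta>g_i(X)\}$. We allow each $l_i\ge0$ to be any tame function of all $d$ inputs. Losses given default may thus depend on the common factor, on the shock, and on one another. The formulas of Fu et al. (2009) assume that they are independent of the default variables.

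For $t>0$ there is a single finite switching value at most, with sign $-1$. It is the value $g_i$ of the obligor whose default first takes the loss above $t$. Outside a thin set of inputs, this obligor is unique and locally constant. W.p.1 the ellipse meets that thin set in finitely many points, so after $\Sigma$ is enlarged, (5) with $k=2$ becomes

$$\tilde Y(t,\theta)=-\frac14\sum_{i=1}^m\ \sum_{s\in R_{g_i}(\theta)}\frac{1\{L_{-i}(s)\le t<L_{-i}(s)+l_i(x(s))\}}{\tau_{g_i}(s)}.\tag{10}$$

Here $L_{-i}(s)$ is the loss from the other obligors at $x(s)$. The estimator $\tilde Z$ sums $1/(4\tau_\ell)$ over the crossings of $t$ between successive jumps of the loss along the ellipse. By Theorem 3, the resulting estimator of the VaR sensitivity is asymptotically normal at rate $n^{-1/2}$, apart from atoms and the finitely many exceptions described there. The same matrix $\Xi$ serves for $\rho$, for the thresholds, and for parameters on which the $l_i$ depend tamely.

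## 6. Concluding Remarks

For tame models, one conditioning variable suffices, and the number of dimensions it must integrate out is one, two, or three according to the property required. Two dimensions are enough for the rate $n^{-1/2}$, although three are needed for the Lipschitz condition traditionally used to prove it.

The results have limits. They do not cover simulations with an unbounded number of steps. The set $\Sigma$ depends on the model, and the theorems do not say whether a particular point belongs to it. We have not bounded the cost of finding all crossings, nor carried out numerical experiments, and a conditioning tailored to a model may well be more efficient. Comparing the two at equal computing effort is a natural next step.

## Appendix

We write $C$ for finite constants that may change from line to line, and $|A|$ for the Lebesgue measure of a set $A$.

### A.1. Proof of Theorems 1 and 2

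Fix an o-minimal structure in which $\ell$, $\exp$, and $\Phi$ are definable. We use the following standard facts (van den Dries 1998, van den Dries and Miller 1996).

- **(T1)** Sets and functions given by first-order formulas in definable objects, including suprema and derivatives, are definable. A definable set is Borel, and either it has interior points or its closure is thin.
- **(T2)** For each finite $i$, a definable function is $C^i$ outside a closed thin set.
- **(T3)** In a definable family of sets, the number of connected components is bounded. In a definable family of functions of one variable, the domain of each member splits into a bounded number of points and open intervals on which that member is $C^1$ and monotone.
- **(T4)** A definable family of nonempty sets has a definable selection.

By Fubini's theorem, a definable set is thin if and only if its fibers are thin outside a thin set of parameters. The ellipse is parameterized by the algebraic circle of points $(\cos s,\sin s)$, so the objects in (3) are definable.

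Let $b(x,w)$ be definable, with a parameter $w$ that we suppress when it is fixed. Let $D_0$ be the open set on which $b$ is locally constant in $x$, possibly equal to $+\infty$. By (T1) and (T2), the complement of $D\cup D_0$ is thin. By (T3), $b$ takes finitely many values on $D_0$, which we call *flat*. Crossings are isolated, so (T3) also gives a constant $N\ge1$ that bounds their number for all $r$, $w$, and $\Xi$.

The first lemma is a weak form of the finiteness of asymptotic critical values (D'Acunto 2000), with a parameter.

**Lemma 1.** *There are a closed thin set $\Sigma_b$ of points $(r,w)$ and a continuous definable function $M\ge1$ on its complement such that, for $(r,w)\notin\Sigma_b$, the value $r$ is not flat and*

$$|\nabla b(x,w)|^{-1}\le M(r,w)(1+|x|^2)\quad\text{for all }x\in D\text{ with }b(x,w)=r.\tag{11}$$

**Proof.** Let $M(r,w)\in[1,\infty]$ be the least constant not below $1$ for which (11) holds. Fix $w$, and suppose that $M=\infty$ for infinitely many $r$. Then $M=\infty$ on an interval $I$. By (T4), there is a definable $x(r,\varepsilon)\in D$ with $b(x)=r$ and $(1+|x|^2)|\nabla b(x)|<\varepsilon$, for $r\in I$ and $\varepsilon>0$.

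By (T3), $I$ splits, up to finitely many points, into at most $N_0$ intervals on which all coordinates of $x(\cdot,\varepsilon)$ are $C^1$ and monotone. The number $N_0$ does not depend on $\varepsilon$. On these intervals,

$$1=\nabla b\cdot\partial_rx\le\varepsilon\sum_{i=1}^d|\partial_r\arctan x_i|.$$

Integration gives $|I|\le\varepsilon\pi dN_0$ for every $\varepsilon$, a contradiction. Hence $\{M=\infty\}$ is thin. So is the set of flat pairs $(r,w)$, and (T2) completes the proof. □

Let $O$ be a Haar-distributed orthogonal matrix of order $k+1$, and let $\mathrm E_O$ denote expectation over $O$ alone. For a Borel set $B\subset\mathbb R$, put

$$\mathcal I_p(B)=\mathrm E\big[|\nabla b(X)|^{1-p}1\{X\in D,\ b(X)\in B\}\big].$$

**Lemma 2.** *Fix $w$. For $1\le p<k+1$,*

$$\int_B\mathrm E\sum_{s\in R_b(r)}|\nabla b(x(s))|^{-p}\,dr=\sqrt{8\pi}\,\mathcal I_p(B),\tag{12}$$

$$\int_B\mathrm E[H_b(r)^p]\,dr\le(c_kN)^{p-1}\,\mathrm E[\chi_k^{1-p}]\,\mathcal I_p(B).\tag{13}$$

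*Moreover, w.p.1, every $B$ that contains no flat value satisfies*

$$\sigma\{u:b(\Xi u)\in B\}=\int_B\mathrm E_O[H_b(r;\Xi O)]\,dr.\tag{14}$$

**Proof.** For $\varphi\ge0$, a change of variables in one dimension gives

$$\int_B\sum_{s\in R_b(r)}\varphi(s)\,dr=\int_0^{2\pi}\varphi(s)\,|\nabla b\cdot\dot x(s)|\,1\{x(s)\in D,\ b(x(s))\in B\}\,ds,\tag{15}$$

where the integrand is zero when $\nabla b\cdot\dot x=0$. For fixed $s$, the vectors $x(s),\dot x(s),\xi_2,\ldots,\xi_k$ are independent and standard normal. Put $\nu=\nabla b/|\nabla b|$ on $D$, and let

$$T(s)=(\nu\cdot\dot x(s),\ \nu\cdot\xi_2,\ \ldots,\ \nu\cdot\xi_k).$$

Then $\tau_b=|\nabla b|\,|T|$, and $T(s)$ is standard normal in $\mathbb R^k$ given $x(s)\in D$. Taking expectations in (15) with $\varphi=|\nabla b|^{-p}$ gives (12).

Next take $\varphi=\tau_b^{-p}$. Because $\mathrm E[|T_1||T|^{-p}]=\beta_k\mathrm E[\chi_k^{1-p}]$, the expectation of (15) is $c_k^{-1}\mathrm E[\chi_k^{1-p}]\mathcal I_p(B)$. The inequality $H_b^p\le c_k^pN^{p-1}\sum_s\tau_b(s)^{-p}$ now gives (13).

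For (14), let $\gamma(u)$ be the projection of $\Xi^\top\nabla b(\Xi u)$ on $u^\perp$. For fixed $u$, w.p.1 either $\Xi u\in D_0$, or $\Xi u\in D$ and $\gamma(u)\ne0$. By Fubini's theorem, w.p.1 this holds for $\sigma$-almost every $u$.

Fix such a $\Xi$, and replace it by $\Xi O$ in (15). For each $s$, we then have $x(s)=\Xi u$ and $\dot x(s)=\Xi v$, where $u$ has law $\sigma$ and $v$ is a uniform unit vector in $u^\perp$. Also $\tau_b(s)=|\gamma(u)|$ and $\nabla b\cdot\dot x(s)=\gamma(u)\cdot v$. The mean of $|\gamma(u)\cdot v|/|\gamma(u)|$ over $v$ is $\beta_k$. Taking $\varphi=c_k/\tau_b$ and applying $\mathrm E_O$ gives (14). □

Put $\omega=1+|\xi_0|^2+|\xi_1|^2$, so that $1+|x(s)|^2\le\omega$. Outside $\Sigma_b$, Lemma 1 bounds the sum in (12) by $N(M\omega)^p$. Also, $\mathrm E[\chi_k^{1-p}]$ is finite for $p<k+1$. Hence, for a compact set $\Lambda$ disjoint from $\Sigma_b$, Equations (12) and (13) give

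$$\int_I\mathrm E[H_b(r)^p]\,dr\le C|I|\quad\text{whenever }I\times\{w\}\subset\Lambda,\tag{16}$$

with $C$ independent of the interval $I$ and of $w$.

We next need generic smoothness of probabilities. For volumes of globally subanalytic sets, Comte et al. (2000) give a more precise result.

**Lemma 3.** *Let $A\subset\mathbb R^d\times\mathbb R^m$ be definable, for any $d$ and $m$. For each finite $i$, the function $P_A(z)=\Pr\{(X,z)\in A\}$ is $C^i$ outside a closed thin set.*

**Proof.** Single out one coordinate $r$ of $z=(r,w)$. The construction of (4) applies to $A$ and gives switching functions $b_j(x,w)$ and signs $\epsilon_j$. Let $S_j(z,\zeta)$ be the sum in (12) for $b_j$ and $p=1$, viewed as a function of $\zeta=(\xi_0,\xi_1)\in\mathbb R^{2d}$. It is definable, and $S_j\le NM\omega$ outside $\Sigma_{b_j}$.

On an interval avoiding all the $\Sigma_{b_j}$, Equation (12) shows that $b_j(X,w)$ has the locally bounded density $\rho_j=(8\pi)^{-1/2}\mathrm E[S_j]$. In particular it has no atoms there, and (4) gives

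$$P_A(r',w)-P_A(r,w)=\sum_j\epsilon_j\int_r^{r'}\rho_j(v,w)\,dv.\tag{17}$$

Applying this to each coordinate shows that $P_A$ is locally Lipschitz outside a closed thin set.

Let $\mathcal P$ be the class of functions that agree, outside a closed thin set, with a finite sum $\sum_ia_i(z)P_{A_i}(z)$. Here the $a_i$ and $A_i$ are definable, and the input dimensions are arbitrary. Every member of $\mathcal P$ is continuous outside a closed thin set.

We claim that $\rho_j\in\mathcal P$. Rescaling the normal density gives $\mathrm E[S_j]=4^d\mathrm E[S_j^*]$, where

$$S_j^*=S_j(z,2\zeta)e^{-3|\zeta|^2/2}\le3NM(z).$$

With one further standard normal input $\zeta_0$,

$$\mathrm E[S_j^*]=3NM(z)\Pr\{3NM(z)\Phi(\zeta_0)\le S_j^*\},$$

which proves the claim. By (17), outside a closed thin set $P_A$ is $C^1$, with partial derivatives in $\mathcal P$. By (T2) and the product rule, the same holds for every member of $\mathcal P$. Induction proves the lemma. □

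The last lemma supplies the Lipschitz constant.

**Lemma 4.** *Fix $w$. If $k\ge3$ and $1\le p<k-1$, then $\mathrm E\big[\sup_{s:\,x(s)\in D}|T(s)|^{-p}\big]<\infty$.*

**Proof.** The set $\{s\in(0,2\pi):x(s)\in D\}$ consists of a bounded number of open intervals, whose midpoints $s_i$ depend only on $(\xi_0,\xi_1)$. On each interval, $T$ is $C^1$. Differentiating $(|T|^2+\varepsilon)^{-p/2}$ and letting $\varepsilon\downarrow0$ gives

$$\sup_s|T(s)|^{-p}\le\sum_i|T(s_i)|^{-p}+p\int_0^{2\pi}|T|^{-p-1}|\dot T|\,1\{x(s)\in D\}\,ds.$$

Given $(\xi_0,\xi_1)$, the last $k-1$ coordinates of $T(s_i)$ are independent standard normal variables. Because $p<k-1$, the sum has finite mean.

For the integral, let $\Pi=(\dot x(s),\xi_2,\ldots,\xi_k)$, so that $T=\Pi^\top\nu(x(s))$. With $\nabla\nu$ the Jacobian matrix of $\nu$ and $\|\cdot\|$ the Frobenius norm,

$$|\dot T|\le|x(s)|+\|\Pi\|^2\,\|\nabla\nu(x(s))\|.$$

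For fixed $s$, the matrix $\Pi$ is independent of $x(s)$. Because $p+1<k$, Hölder's inequality gives $\mathrm E[|T|^{-p-1}(1+\|\Pi\|^2)\mid x(s)]\le C$.

It remains to show that $\mathrm E[\|\nabla\nu(X)\|1\{X\in D\}]<\infty$. Each component $\nu_j$ is definable and bounded by $1$. By (T3), the integral of $|\partial_i\nu_j|1_D$ along any line parallel to the $i$th axis is at most a constant. Integrating against the normal density finishes the proof. □

We now prove the two theorems. Because $U$ can be written as a normalized normal vector, Lemma 3 applies to $G$ with parameters $(t,\theta,\Xi)$. The crossing estimators are definable in these parameters. There is thus a closed thin set $\Sigma'$ of triples $(t,\theta,\Xi)$ outside which $G$ is $C^1$ and $\tilde Y,\tilde Z$ are continuous.

Let $\Sigma$ be the closure of the union of the following thin sets:

- the points $(t,\theta)$ whose fiber in $\Sigma'$ is not thin;
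- a thin set outside which $F$ is $C^2$, given by Lemma 3;
- the sets $\Sigma_b$, for $b=\ell$ with $(r,w)=(t,\theta)$, and for each $b=b_j$ with $(r,w)=(\theta,t)$.

At each point outside $\Sigma$, w.p.1 $G$ is $C^1$ in a random neighborhood, and $Y,Z,\tilde Y,\tilde Z$ are continuous at that point.

Let $\Lambda$ be a closed square centered at such a point and disjoint from $\Sigma$. Let $r$ be either coordinate, let $w$ be the other, and let $\tilde H$ be the corresponding crossing estimator. Fix $w$. By (14), w.p.1 the relevant functions $b(\Xi U)$ have no conditional atoms on the section of $\Lambda$. By (4) and (14), w.p.1 for all $r,r'$ in that section,

$$G(r',w)-G(r,w)=\int_r^{r'}\mathrm E_O[\tilde H(v,w;\Xi O)]\,dv.\tag{18}$$

Thus, for almost every $r$, $\partial_rG=\mathrm E_O[\tilde H(r,w;\Xi O)]$ w.p.1. The matrices $\Xi O$ and $\Xi$ have the same law. Jensen's inequality and (16) therefore give

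$$\mathrm E|\partial_rG|^p\le\mathrm E|\tilde H|^p\le C$$

for almost every $r$, uniformly in $w$. By continuity w.p.1 and Fatou's lemma, both moments are bounded by $C$ throughout $\Lambda$. Because $p<k+1$ is arbitrary, uniform integrability gives continuity in $L^p$. This proves Theorem 1(b) for both pairs of estimators, and it extends the comparison of moments to every point.

Taking expectations in (18) shows that $\mathrm E[\partial_rG]=\mathrm E[\tilde H]=\partial_rF$ for almost every $r$. All three functions are continuous, so equality holds everywhere in $\Lambda$. This proves Theorem 1(a) and the unbiasedness in Theorem 2.

For (6), apply (13) with $p=k=2$, $\mathrm E[\chi_2^{-1}]=\sqrt{\pi/2}$, and a small interval $B$ around $t$. Every point of $D$ is a crossing for some ellipse, so $\mathcal I_2(B)\le\lambda^{-1}\int_Bf$. Divide by $|B|$ and shrink $B$ to $t$.

Finally, let $k\ge3$. On a section of $\Lambda$, Lemma 1 gives

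$$\sup_rH_b(r)\le C\omega\sup_{s:\,x(s)\in D}|T(s)|^{-1}.$$

By Lemma 4 and Hölder's inequality, the right-hand side has finite moments of every order $p<k-1$. By (18) and Jensen's inequality, the sum over the relevant $b$ of $\mathrm E_O[\sup_rH_b(r;\Xi O)]$ serves as $K$ in Theorem 1(c). □

### A.2. Proof of Theorem 3

Let $j=\lceil n\alpha\rceil$. We use three standard facts, valid when $L$ has a continuous positive density near $q=q_\alpha$.

- **(O1)** $\hat q-q=(nf(q))^{-1}\sum_i(\alpha-1\{L_i\le q\})+o_p(n^{-1/2})$ (Ghosh 1971).
- **(O2)** Near $q$, the density of $\hat q$ is $n\binom{n-1}{j-1}F^{j-1}(1-F)^{n-j}f$, which is at most $C\sqrt n$.
- **(O3)** Given $\hat q=t$ near $q$, the replications are, up to order, independent. Of these, $j-1$ are conditioned on $L<t$, one on $L=t$, and $n-j$ on $L>t$ (David and Nagaraja 2003, Chap. 2).

The implicit function theorem gives (1). Put $W(t)=Y(t)+q'Z(t)$ and $w(t)=\mathrm E[W(t)]$. Then $w$ is $C^1$ near $q$, $w(q)=0$, and

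$$\hat q'_\alpha-q'=-\bar W(\hat q)/\bar Z(\hat q).\tag{19}$$

Let $\Delta(t)=W(t)-W(q)-w(t)$. It has mean zero, and $\varepsilon(t)=(\mathrm E[\Delta(t)^2])^{1/2}\to0$ as $t\to q$ by Theorem 1(b). We show that $\sum_i\Delta_i(\hat q)=o_p(\sqrt n)$.

Condition on $\hat q=t$, and first omit the replication with $L=t$. Let $a(t)=\mathrm E[\Delta(t)1\{L<t\}]$, so that $|a(t)|\le\varepsilon(t)$. By (O3), the remaining sum has conditional variance at most $Cn\varepsilon(t)^2$. Its conditional mean is

$$a(t)\left[\frac{j-1}{F(t)}-\frac{n-j}{1-F(t)}\right]=a(t)\,\frac{j-1-(n-1)F(t)}{F(t)(1-F(t))},$$

which is at most $C\varepsilon(t)(1+n|t-q|)$ in absolute value. By (O1) and Chebyshev's inequality, this sum is $o_p(\sqrt n)$.

Near $q$, the conditional density of $L$ given $\Xi$ is $Z$, by (18). Hence, for almost every $t$ near $q$, the omitted term has conditional absolute mean

$$\mathrm E[|\Delta(t)|Z(t)]/f(t)\le C,$$

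by the Cauchy–Schwarz inequality. It is therefore $O_p(1)$.

We have shown that $\bar W(\hat q)=\bar W(q)+w(\hat q)+o_p(n^{-1/2})$. With (O1), this gives

$$\bar W(\hat q)=\frac1n\sum_{i=1}^n\left[W_i(q)-\frac{w'(q)}{f(q)}\big(1\{L_i\le q\}-\alpha\big)\right]+o_p(n^{-1/2}).$$

The same argument applied to $Z(t)-Z(q)-f(t)+f(q)$ shows that $\bar Z(\hat q)\to f(q)$ in probability. The central limit theorem and (19) give (8). The argument applies equally to $\tilde Y$ and $\tilde Z$, which are also functions of $\Xi$; the conditional density used for the omitted term is still $Z$.

For the last assertion, discard the finitely many $\theta$ at which $\Sigma$ has an infinite fiber. For the remaining $\theta$, take $b=\ell(\cdot,\theta)$. The support of $L$ is contained in the union of the flat values and the closure of $b(D)$, and $b(D)$ is a finite union of open intervals.

If $q_\alpha$ is not an atom, then $F(q_\alpha)=\alpha$, so distinct such $\alpha$ give distinct quantiles. Each quantile lies in the support. Thus, with finitely many exceptions, $q_\alpha\in b(D)$ and $(q_\alpha,\theta)\notin\Sigma$. Near a point of $D$ at this level, $b$ is a submersion. Hence $\Pr\{|L-q_\alpha|\le\eta\}/\eta$ is bounded away from zero as $\eta\downarrow0$, and $f(q_\alpha)>0$. □

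### A.3. Proof of Theorem 4

The quadratic term in (9) forces the loss to have a critical point on a patch of the hidden curve or surface. The main task is to choose $a$ so that the critical value has an absolutely continuous law.

*Step 1: A patch.* By the inverse function theorem, w.p.1 some piece of $\Psi(\mathcal C,\cdot)$ is a $C^2$ graph over $k$ of the coordinates. There are only countably many choices of coordinates, rational balls, and integer bounds. We complete the probability space so that the corresponding events are measurable.

After relabeling, we obtain a ball $B\subset\mathbb R^k$, a constant $M$, and an event $\mathcal E$ of positive probability determined by $\mathcal C$. On $\mathcal E$ there is a $C^2$ function $h=h_{\mathcal C}$ such that

$$\Pr\{(X_1,\ldots,X_{k+1})\in A\mid\mathcal C\}\ge M^{-1}\,|\{y\in B:(y,h(y))\in A\}|\tag{20}$$

for all Borel $A\subset\mathbb R^{k+1}$, with $h$ and its first two derivatives bounded by $M$.

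Shrink $B$ and multiply $h$ by a fixed cutoff function equal to $1$ on the smaller ball. We may then assume that $h$ is defined on all of $\mathbb R^k$. Write the radius of $B$ as $3\rho$, and let $B_0$ be the concentric ball of radius $\rho$. Choose a nonrandom $\kappa$ so large that, on $\mathcal E$,

$$|\nabla h|\le\kappa\rho,\qquad\|\nabla^2h\|\le\kappa/2.$$

In this section $\|\cdot\|$ is the operator norm.

Let $(\mathcal E^*,h^*)$ be an independent copy of $(\mathcal E,h)$. Apply (20) to $A=\{(y,v):y\in B,\ |v-h^*(y)|\le\eta\}$ and take expectations. Because the normal density is at most $1$,

$$\mathrm E\big[1_{\mathcal E}1_{\mathcal E^*}\,|\{y\in B:|h(y)-h^*(y)|\le\eta\}|\big]\le2M|B|\eta.\tag{21}$$

*Step 2: Critical values.* For $0\le s\le1/\kappa$, the map $\pi_s(y)=y+sQ\nabla h(y)$ is a $C^1$ diffeomorphism of $\mathbb R^k$, because it differs from the identity by a $\frac12$-Lipschitz map. Define

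$$h_s(\pi_s(y))=h(y)+\frac s2\nabla h(y)^\top Q\nabla h(y).$$

Differentiating in $y$ gives $\nabla h_s(\pi_s(y))=\nabla h(y)$. Differentiating in $s$ then gives the first of the relations

$$\partial_sh_s=-\tfrac12\nabla h_s^\top Q\nabla h_s,\qquad|\nabla h_s|\le\kappa\rho,\qquad\|\nabla^2h_s\|\le\kappa.\tag{22}$$

The two bounds follow from $\nabla h_s=\nabla h\circ\pi_s^{-1}$.

The loss (9) restricted to the patch is

$$g(y)=h(y)+\frac\kappa2(y-a)^\top Q(y-a).$$

It has the unique critical point $y_0=\pi_{1/\kappa}^{-1}(a)$, with critical value $v_a=h_{1/\kappa}(a)$. Define $h_s^*$ and $v_a^*$ likewise.

Subtracting the two Hamilton–Jacobi equations (22) shows that $h_s-h_s^*$ is constant along the flow of the vector field $\frac12Q(\nabla h_s+\nabla h_s^*)$. This field has norm at most $\kappa\rho$, and its divergence is at most $k\kappa$ in absolute value. In time $1/\kappa$, the flow therefore moves points by at most $\rho$ and multiplies volumes by at most $e^k$. It follows that

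$$|\{a\in B_0:|v_a-v_a^*|\le\eta\}|\le e^k\,|\{y\in B:|h(y)-h^*(y)|\le\eta\}|.\tag{23}$$

Let $\mu_a(\cdot)=\Pr\{\mathcal E,\ v_a\in\cdot\}$. By (21), (23), and Fatou's lemma,

$$\int_{B_0}\int\liminf_{\eta\downarrow0}\frac{\mu_a([t-\eta,t+\eta])}{\eta}\,\mu_a(dt)\,da<\infty.$$

A Radon measure whose lower derivative is finite almost everywhere with respect to itself is absolutely continuous (Mattila 1995, Theorem 2.12). We may thus fix $a\in B_0$ with $\mu_a$ absolutely continuous, and write $v=v_a$. Let $S$ be the set of Lebesgue points at which the density of $\mu_a$ is positive. Then $|S|>0$.

*Step 3: Parts (a) and (b).* On $\mathcal E$, the ball of radius $\rho$ around $y_0$ lies in $B$. Also $\|\nabla^2g-\kappa Q\|\le\kappa/2$, so $|\nabla g(y)|\le\frac32\kappa|y-y_0|$.

Suppose that $k=2$. On the circle of radius $r\le\rho$ around $y_0$, the function $g-v$ is positive in the first coordinate direction and negative in the second. It therefore has a zero on that circle. If $r\ge\sqrt{\eta/\kappa}$, the gradient bound gives $|g-v|\le\eta$ on an arc of length at least $\eta/(\kappa r)$. Integrating over $r$ and using (20), we get, for small $\eta$,

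$$\Pr\{|\ell_0(X)-v|\le\eta\mid\mathcal C\}\ge\frac{\eta}{M\kappa}\log\big(\rho\sqrt{\kappa/\eta}\big).$$

Thus $G$ is not Lipschitz near $v$. Every neighborhood of a point of $S$ has positive $\mu_a$-measure, which proves (a) for $k=2$.

Suppose that $k=1$. Then $g(y)-v\ge\frac\kappa4(y-y_0)^2$, and so $|g'|\le3\sqrt{\kappa(g-v)}$. By (20), the conditional law of $\ell_0(X)$, restricted to $\{X_1\in B\}$, dominates the measure with density

$$Z_0(t)=1_{\mathcal E}\,\frac{1\{0<t-v<\kappa\rho^2/4\}}{3M\sqrt{\kappa(t-v)}}.\tag{24}$$

This density is unbounded near $v$, which proves (a). For $t\in S$, the ratio $\mu_a([t-\eta,t])/\eta$ has a positive limit as $\eta\downarrow0$. Therefore

$$\mathrm E[Z_0(t)^2]=\frac1{9M^2\kappa}\int_{t-\kappa\rho^2/4}^t\frac{\mu_a(du)}{t-u}=\infty.\tag{25}$$

For almost every $t$, we have $Z(t)\ge Z_0(t)$ w.p.1. This proves (b).

*Step 4: Part (c).* Take $x^+=\sup B$. Integrating out $X_2$ shows that $F$ is smooth, that $f$ is positive and bounded, and that

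$$q'_\alpha=\mathrm E[(X_1-x^+)^+\mid L=q_\alpha]>0.$$

The loss does not depend on $\theta$ when $X_1\in B$. Hence, for each $\theta$ and almost every $t$, $Z(t,\theta)\ge Z_0(t)$ w.p.1. Any conditional distribution function of $L(\theta)$ is monotone in $\theta$, so

$$\int|Y(t,\theta)|\,d\theta\le1.\tag{26}$$

This is the only property of $Y$ that we use.

Fix $t\in S$ and $c>0$. We claim that $(cZ_0(t)-|Y(t,\theta)|)^+$ has infinite second moment for almost every $\theta$. Otherwise its $L^2$ norm is bounded on some set of $\theta$ of positive finite measure. Average the inequality

$$cZ_0\le(cZ_0-|Y|)^++|Y|$$

over that set. By (26) and Minkowski's inequality, we get $Z_0(t)\in L^2$, which contradicts (25).

Apply the claim to rational $c$, and use Fubini's theorem. For almost every $\theta$, which we now fix, and almost every $t\in S$, the variable $W_c(t)=Y(t)+cZ(t)$ has infinite second moment for every $c>0$.

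For a random variable $V$, let $V^s$ denote the difference of two independent copies. Let $\psi(t,c,\lambda)$ be the sum of the two values of $\mathrm E\min\{(W_c(t)^s)^2,\lambda^2\}$ obtained under the conditional laws given $L<t$ and given $L>t$. For almost every $t\in S$, $\psi$ increases to infinity with $\lambda$. It is continuous in $c$, so by Dini's theorem the divergence is uniform on compact sets of $c>0$. For positive integers $m$ and $\lambda$, define

$$S_{m,\lambda}=\Big\{t:\ \min_{1/m\le c\le m}\psi(t,c,\lambda)\ge m,\quad\Pr\{Z(t)>\lambda\mid L=t\}\le1/m\Big\}.$$

For each $m$, these sets cover almost all of $S$. Hence almost every $q\in S$ is, for every $m$, a density point of some $S_{m,\lambda}$. The corresponding levels $\alpha=F(q)$ form a set of positive measure.

Fix such a $q$, put $c=q'_\alpha$, and take $m\ge\max\{c,1/c\}$ with its associated $\lambda$. By (O1), (O2), and the density point property, $\Pr\{\hat q\in S_{m,\lambda}\}\to1$.

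The inequality of Esseen (1968) states that, for independent $V_i$, any $u>0$, and an absolute constant $C$,

$$\sup_x\Pr\Big\{\Big|\sum_iV_i-x\Big|\le u\Big\}\le Cu\Big(\sum_i\mathrm E\min\{(V_i^s)^2,u^2\}\Big)^{-1/2}.$$

Apply it given $\hat q=t\in S_{m,\lambda}$, using (O3), with $u=R\sqrt n$ for a fixed $R$. Once $u\ge\lambda$, the sum on the right is at least $m\min\{j-1,n-j\}$. Thus

$$\limsup_{n\to\infty}\Pr\{\sqrt n\,|\bar W_c(\hat q)|\le R\}\le C_\alpha R/\sqrt m.$$

Letting $m\to\infty$ shows that $\sqrt n|\bar W_c(\hat q)|\to\infty$ in probability.

It remains to bound the denominator. Fatou's lemma gives $\mathrm E[Z(t)]\le f(t)$. By (O3), the replications with $L\ne\hat q$ therefore contribute $O_p(1)$ to $\bar Z(\hat q)$. The remaining replication contributes more than $\lambda/n$ with probability at most $1/m+o(1)$. Hence $\bar Z(\hat q)=O_p(1)$, and (19) proves (c). □
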